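# The Width Cost of Derivatives in Approximation by Deep Narrow MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that deep, narrow multilayer perceptrons (MLPs) of a certain width approximate a given smooth function uniformly. How much wider must they be to approximate its derivative as well? For Leaky-ReLU-like activations, we prove that the largest such cost among functions $\mathbb R^n\to\mathbb R^m$ lies between $\lfloor\min(n,m)/240\rfloor$ and $\min(n,m)$. To our knowledge, the largest gap previously exhibited for the underlying embedding problem was one. The proof has two parts. We relate the two widths to a stable and an unstable invariant of the double points of the function, and we then separate these invariants with Steenrod squares. We also construct functions for which width $m+3$ suffices uniformly, while $C^1$ approximation needs arbitrarily many more neurons. In contrast, for $m\ge n$ the minimum widths for *universal* approximation in the two norms differ by at most one.

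## 1 Introduction

An MLP of unlimited depth is a universal approximator only when its width reaches a threshold determined by the input dimension $n$, the output dimension $m$, the activation and the norm. Sobolev training (Czarnecki et al., 2017) and physics-informed networks (Raissi et al., 2019) call for norms that include derivatives.

Hwang (2025) identified the threshold for the $C^1$ norm with a geometric quantity $\Omega(n,m)$ and computed it in infinitely many cases. The lower bounds there use the fact that a $C^1$-small perturbation preserves the shape of a transversal self-intersection. A uniformly small perturbation can change that shape.

We ask whether this rigidity actually costs neurons: **if a function can be fitted at some width, can it be fitted with its derivative at about the same width?** The answer is no, and the cost can be proportional to the dimension. Our results are the following.

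- The largest cost has order exactly $\min(n,m)$. For every power of two $N\ge2$, there is an immersion $\mathbb R^{84N}\to\mathbb R^{120N}$ for which width $127N$ suffices uniformly, while $C^1$ approximation requires width at least $128N$. (Theorem 5.6)
- For every $N$, there is an immersion, in suitable dimensions, whose uniform width is at most $m+3$ and whose $C^1$ width is at least $m+N$. (Theorem 5.6)
- The cost is already positive for a scalar function of five variables. (Proposition 5.8)
- Universal thresholds do not detect the linear gap. For $m\ge n$, $\Omega(n,m)$ exceeds the uniform minimum width by at most one. (Theorem 5.2)

## 2 Related Works

Hanin & Sellke (2017) and Kidger & Lyons (2020) bounded the uniform minimum width by $n+m$ plus a constant. Hwang (2023, 2025) reduced the uniform and $C^1$ problems to approximation by projections of embeddings. Chu & Weinkove (2026) obtained uniform lower bounds from immersions of projective spaces. These works do not compare the two norms for a fixed target.

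The closest results come from topology. A map is *$k$-realizable* if it becomes a uniform limit of embeddings when $k$ coordinates are added to its target. It is a *$k$-prem* if it is exactly the projection of an embedding with $k$ added coordinates. Melikhov (2017) characterized $k$-prems in the metastable range, under restrictions on their singularities, by equivariant maps from the double point set to a sphere. Building on Repovš & Skopenkov (1998), Akhmetiev & Melikhov (2017) characterized $k$-realizable maps by stable equivariant maps.

Akhmetiev and Melikhov also refuted the conjecture that the two notions agree for generic maps. They constructed an immersion that is $3$-realizable but not a $3$-prem, which is a gap of one dimension. Our Theorem 4.5 is a version of these two criteria with no restriction on the type of singularities. Its proof uses the removal of singularities of Gromov & Eliashberg (1971) and Szűcs (1982). The main new ingredients are Lemmas 5.4 and 5.5.

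The behavior of equivariant maps under suspension goes back to Conner & Floyd (1960). Daneshpajouh (2026) found unbounded gaps for maps *from* spheres. Our problem concerns maps *to* spheres.

## 3 Notation and Definition

Throughout, $U\subset\mathbb R^n$ is an open box, possibly all of $\mathbb R^n$, and $X\subset U$ is a compact box. Smooth means $C^\infty$. We write $\mathrm{Emb}(X,\mathbb R^l)$ for the smooth embeddings and $p_{l,m}$ for the projection onto the first $m$ coordinates. Euclidean spaces and spheres carry the involution $-1$, and equivariant maps into them are called *odd*. We put
$$l_0:=\lceil 3(n+1)/2\rceil .$$

### 3.1 Deep Narrow MLP

Let $\Delta^\sigma_{n,m,l}$ be the set of MLPs $\mathbb R^n\to\mathbb R^m$ with one or more hidden layers, each of at most $l$ neurons. Unless stated otherwise, $\sigma=\{\sigma_\beta\}_{\beta>0}$ is a *Leaky-ReLU-like* family of increasing $C^1$ functions (Hwang, 2025, Definition 3.3). That is, $\sigma_\beta(x)/x$ tends to $1$ at $+\infty$ and to $\beta$ at $-\infty$, and $\sup|\sigma_\beta'-1|\to0$ as $\beta\to1$.

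### 3.2 Genus

**Definition 3.1.** Let $L$ be a compact metric space with a free involution $\tau$, and let $j\ge0$. Then $\gamma_j(L)$ is the least $k$ for which there is a continuous, nowhere zero map $\Phi:L\times\mathbb R^j\to\mathbb R^j\times\mathbb R^k$ satisfying
$$\Phi(\tau w,-z)=-\Phi(w,z),\qquad \sup|\Phi(w,z)-(z,0)|<\infty. \tag{1}$$

Thus $\gamma_0(L)$ is the classical genus, the least $k$ admitting an odd map $L\to S^{k-1}$. The numbers $\gamma_0\ge\gamma_1\ge\cdots$ are its stabilizations. An equivariant map $L\to L'$ gives $\gamma_j(L)\le\gamma_j(L')$.

### 3.3 Double Points

For a box $V$, let
$$P(V):=\{(c,v,t)\in\mathbb R^n\times S^{n-1}\times\mathbb R\mid c\pm tv\in V\}.$$
For a smooth $f:U\to\mathbb R^m$, define on $P(U)$
$$\delta f(c,v,t):=\frac12\int_{-1}^1Df(c+stv)\,v\,ds .$$
This equals $(f(c+tv)-f(c-tv))/2t$ for $t\ne0$ and $Df(c)v$ for $t=0$. It is odd in $v$ and even in $t$. The restriction $f|_X$ is an embedding exactly when $\delta f$ has no zero on $P(X)$.

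**Definition 3.2.** The *double point set* is
$$Z_f(V):=\{(c,v,t)\in P(V)\mid t\ge0,\ \delta f(c,v,t)=0\},$$
with the involution $v\mapsto-v$. We put $\gamma_j(f):=\sup_X\gamma_j(Z_f(X))\le n$. We call $f$ *regular* if $0$ is a regular value of $\delta f$.

By Sard's theorem, $f+A$ is regular for almost every linear map $A$. Since $\partial_t\delta f=0$ at $t=0$, the set $Z_f(U)$ of a regular map is a $(2n-m)$-manifold with boundary $\{t=0\}$.

## 4 Approximation of a Single Function

### 4.1 Problem Formulation

For a smooth $f:U\to\mathbb R^m$ and $r\in\{0,1\}$, let $w_r(f)$ be the least $l$ such that, on every $X$, the map $f$ is a $C^r$ limit of elements of $\Delta^\sigma_{n,m,l}$. We want to estimate
$$\Gamma(n,m):=\max\{w_1(f)-w_0(f)\mid f\in C^\infty(\mathbb R^n;\mathbb R^m)\}.$$

**Definition 4.1.** For $0\le r\le\infty$, let $\Omega_r(f)$ be the least $l\ge\max(n,m)$ such that, on every $X$, the map $f$ is a $C^r$ limit of elements of $p_{l,m}\circ\mathrm{Emb}(X,\mathbb R^l)$. Put $\Omega_r(n,m):=\max_f\Omega_r(f)$.

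Then $\Omega_1(n,m)$ is the quantity $\Omega(n,m)$ of Hwang (2025). Every open box is identified with $\mathbb R^n$ by a coordinatewise diffeomorphism, and this preserves $\Omega_r(f)$.

**Lemma 4.2** (Hwang, 2025: Theorem 4.1, Lemma 4.2 and the proof of Proposition 4.5). *For $l\ge\max(n,m)$, the sets $\Delta^\sigma_{n,m,l}$ and $p_{l,m}\circ\mathrm{Emb}(X,\mathbb R^l)$ have the same closure in $C^1(X;\mathbb R^m)$.*

They therefore have the same uniform closure as well. Hence, for $r\in\{0,1\}$ and $l\ge\max(n,m)$,
$$w_r(f)\le l\iff\Omega_r(f)\le l. \tag{2}$$
For a single increasing non-polynomial $C^{1,1}$ activation, such as $\tanh$, the same results give $w_r(f)\le l\Rightarrow\Omega_r(f)\le l\Rightarrow w_r(f)\le l+1$. The gaps below then shrink by at most one.

### 4.2 Widths and Double Points

The first lemma turns a nowhere zero correction of $\delta F$ into an embedding.

**Lemma 4.3.** *Let $l\ge l_0$. Let $F:U\to\mathbb R^l$ and $E:P(U)\to\mathbb R^l$ be smooth, with $E$ odd in $v$ and even in $t$. Suppose that $\delta F+E$ has no zero on $P(X)$. For every $\epsilon>0$, there is $G\in\mathrm{Emb}(X,\mathbb R^l)$ with*
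$$\sup_X|G_i-F_i|\le\operatorname{diam}(X)\sup_{P(X)}|E_i|+\epsilon\qquad(1\le i\le l).$$
*Whenever $E_i=0$, the difference $G_i-F_i$ is a polynomial of degree at most two with coefficients smaller than $\epsilon$.*

The second lemma goes in the opposite direction and distinguishes the two norms. Call $(x,y)$ a *transversal pair* of $f$ if $x\ne y$, $f(x)=f(y)$, and the images of $Df(x)$ and $Df(y)$ span $\mathbb R^m$.

**Lemma 4.4.** *Let $C$ be a compact set of transversal pairs in the interior of $X\times X$, invariant under $(x,y)\mapsto(y,x)$. There is $\epsilon>0$ such that every embedding $(g,h):X\to\mathbb R^m\times\mathbb R^k$ satisfies*
$$\|g-f\|_{C^0(X)}<\epsilon\ \Rightarrow\ \gamma_m(C)\le k,\qquad \|g-f\|_{C^1(X)}<\epsilon\ \Rightarrow\ \gamma_0(C)\le k.$$

**Theorem 4.5.** *Every smooth $f$ satisfies*
$$\Omega_0(f)\le\max(m+\gamma_m(f),l_0),\qquad\Omega_\infty(f)\le\max(m+\gamma_0(f),l_0).$$
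*If $f$ is regular, then also*
$$\Omega_0(f)\ge m+\gamma_m(f),\qquad\Omega_1(f)\ge m+\gamma_0(f).$$

Appendix C proves these three statements. In particular, a regular $f$ with $\Omega_1(f)\ge l_0$ has $\Omega_1(f)=\Omega_\infty(f)$, so the first derivative accounts for the whole geometric cost.

## 5 Calculation of the Cost

### 5.1 Upper Bounds

**Proposition 5.1.** $\Gamma(n,m)\le\min(n,m)$.

*Proof.* Let $l=w_0(f)$, $n'=\min(n,l)$ and $m'=\min(m,l)$. A network of width $l$ is invariant under translation by some subspace of dimension $n-n'$, and its image lies in an affine subspace of dimension $m'$. By compactness of Grassmannians, $f$ has both properties. Hence $f=A\circ f_0\circ B$, with $A,B$ affine and $f_0:\mathbb R^{n'}\to\mathbb R^{m'}$ smooth. The graph of $f_0$ is an embedding, so (2) gives $w_1(f)\le n'+m'\le l+\min(n,m)$. □

For the universal thresholds, a much smaller bound holds.

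**Theorem 5.2.** *For $m\ge n$,*
$$\Omega_0(n,m)\le\Omega(n,m)\le\Omega_\infty(n,m)\le\Omega_0(n,m)+1 .$$
*The first three numbers coincide, except possibly when $\Omega_0(n,m)=n+\lfloor m/2\rfloor+1$.*

The reason is that the hardest functions already need so many neurons that, with one more, the Freudenthal theorem applies. Appendix D.1 gives the proof.

### 5.2 Lower Bounds

We first turn a gap between $\gamma_0$ and $\gamma_m$ into a gap between widths.

**Lemma 5.3.** *Let $L=-L\subset\mathbb R^d\setminus\{0\}$ be compact, and suppose that $m-n\ge d$ and $2n-m\ge3d$. There are a bounded open box $U\subset\mathbb R^n$ and a nonempty $C^1$-open set of smooth immersions $f:\overline U\to\mathbb R^m$ such that*
$$\Omega_0(f|_U)\le\max(m+\gamma_m(L),l_0),\qquad\Omega_1(f|_U)\ge m+\gamma_0(L).$$

See Appendix D.2 for the construction. It remains to find suitable sets $L$.

**Lemma 5.4.** *For every power of two $N\ge2$, there is a compact $L=-L\subset\mathbb R^{16N}\setminus\{0\}$ with*
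$$\gamma_{2N-1}(L)\le7N,\qquad\gamma_0(L)\ge8N.$$

The idea is as follows. A uniformly small pleat turns one crossing of two sheets into three crossings with signs $+,-,+$. The hidden coordinates can separate them in three different directions $y_1,b,y_2$. A $C^1$-small perturbation cannot make a pleat, so it must replace the formal sum $y_1-b+y_2$ by a single direction. This would give a family of multiplications on spheres. Steenrod squares exclude such a family, even when $N-1$ further dimensions are allowed. Appendix E.1 gives the proof.

**Lemma 5.5.** *For every $N$, there are $d,j$ and a compact $L=-L\subset\mathbb R^d\setminus\{0\}$ with $\gamma_j(L)\le3$ and $\gamma_0(L)\ge N$.*

Appendix E.2 derives this from Miller's solution of the Sullivan conjecture. We can now state the main result.

**Theorem 5.6.**

1. *For every power of two $N\ge2$, there is a smooth immersion $f:\mathbb R^{84N}\to\mathbb R^{120N}$ with $w_0(f)\le127N$ and $w_1(f)\ge128N$.*
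2. *For all $n$ and $m$,*
$$\left\lfloor\frac{\min(n,m)}{240}\right\rfloor\le\Gamma(n,m)\le\min(n,m).$$
3. *For every $N$ and all sufficiently large $d$, there is a smooth immersion $f:\mathbb R^{6d}\to\mathbb R^{9d}$ with $w_0(f)\le9d+3$ and $w_1(f)\ge9d+N$.*

*Proof.* For part 1, apply Lemma 5.3 to the set in Lemma 5.4, with $d=16N$, $n=84N$ and $m=120N$. Here $l_0=126N+2\le127N$. Identify $U$ with $\mathbb R^n$ and use (2).

For part 3, use the set in Lemma 5.5 instead, enlarging $d$ so that $d\ge j$. With $n=6d$ and $m=9d$, we have $l_0=9d+2$.

The upper bound in part 2 is Proposition 5.1. For the lower bound, we may assume $\min(n,m)\ge240$. Choose a power of two $N\ge2$ with $120N\le\min(n,m)<240N$. Pad the function in part 1 with unused inputs and zero outputs. This changes neither width, since each of the two functions is obtained from the other by composing with affine maps. Hence $\Gamma(n,m)\ge N$. □

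**Remark 5.7.** Diffeomorphisms of $\mathbb R^n$ can be approximated in $C^1$ at width $n$ (Hwang, 2025, Theorem 4.1). Their smooth locally uniform limits may need proportionally more. Indeed, padding part 1 to $n=m=127N$ gives such a limit with $w_1(f)\ge128n/127$.

A different mechanism gives an example in low dimension.

**Proposition 5.8.** *There is a smooth $f:\mathbb R^5\to\mathbb R$ with $w_0(f)\le5$ and $w_1(f)=6$.*

*Proof.* Take $W$ and $K$ as in (A5) of Appendix A, and a homeomorphism $h:W\to\mathbb R^4$. By (A6), the map $(t,w)\mapsto(t,h(w))$ is a uniform limit of diffeomorphisms $H_i:\mathbb R\times W\to\mathbb R^5$. Define $f$ by $f(H_1(t,w))=t$. Then $f=\lim p_{5,1}\circ H_i\circ H_1^{-1}$, so $\Omega_0(f)=5$.

If $\Omega_1(f)=5$, there is an embedding $(g,g'):[-1,1]\times K\to\mathbb R\times\mathbb R^4$ with $g$ close to $t$ in $C^1$. Then $g^{-1}(0)$ is a smooth graph over $K$, and $g'$ embeds it in $\mathbb R^4$. This contradicts the choice of $K$. Since the graph of $f$ embeds in $\mathbb R^6$, we have $\Omega_1(f)=6$, and (2) applies. □

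## 6 Limitation

We determine the order of $\Gamma(n,m)$ but not its best constant. Part 3 of Theorem 5.6 gives no bound on $d$ in terms of $N$. Theorem 5.2 does not treat $m<n$ and does not decide whether its one extra neuron is ever needed. The lower bounds on $w_1$ assume increasing $C^1$ activations, so they do not cover ReLU or Leaky-ReLU themselves. We give no estimates of depth.

## 7 Conclusion

A width sufficient for the values of a function can fall short of the width needed for its derivative by a fixed fraction of the dimension. For regular targets and widths at least $l_0$, the shortfall is exactly the difference between the genus of the double point set and its stabilization. When $m\ge n$, at most one neuron of this difference survives in the universal thresholds.

## A Results from the Literature

Besides textbook topology, we use the following. Applied to a space, $\Omega$ denotes loops. We write $QS^k=\Omega^\infty\Sigma^\infty S^k$, and $Q_0S^0$ for the base component of $QS^0$.

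- **(A1)** The mod 2 Steenrod algebra is generated by the operations $Sq^{2^i}$ (Adem, 1952).
- **(A2)** For a locally finite group $\Pi$ and a connected finite complex $K$, the space $\mathrm{Map}_*(B\Pi,K)$ is weakly contractible (Miller, 1984).
- **(A3)** Let $F\to E\to B$ be a fibration of connected spaces of CW type. If $\mathrm{Map}_*(F,K)$ is weakly contractible, then $\mathrm{Map}_*(B,K)\to\mathrm{Map}_*(E,K)$ is a weak equivalence (Zabrodsky's lemma; see Dwyer, 1996).
- **(A4)** There is a map $B\mathfrak S_\infty\to Q_0S^0$ with acyclic homotopy fiber, where $\mathfrak S_\infty$ is the union of the finite symmetric groups (the Barratt–Priddy–Quillen theorem; see Barratt & Priddy, 1972).
- **(A5)** Some smooth manifold $W$ homeomorphic to $\mathbb R^4$ contains a compact smooth four-dimensional submanifold $K$ with no smooth embedding in $\mathbb R^4$ (Gompf & Stipsicz, 1999, Section 9.4).
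- **(A6)** Every homeomorphism from a smooth manifold onto $\mathbb R^5$ is a uniform limit of diffeomorphisms. This is the classification of smoothings together with the concordance-implies-isotopy theorem (Kirby & Siebenmann, 1977, Essays I and IV).

## B Practical Lemmas

Let $\mathbb B^j$ be the closed unit ball. For $k\ge1$, let $T^k_j$ be the space of maps $\mathbb B^j\to S^{j+k-1}$ that restrict to the inclusion on $S^{j-1}$, with the involution $\phi\mapsto-\phi(-\,\cdot)$. Then $T_j^k\simeq\Omega^jS^{j+k-1}$. Taking joins with $S^0$ gives equivariant maps
$$S^{k-1}=T^k_0\to T^k_1\to\cdots,$$
which are the Freudenthal suspension maps.

**Lemma B.1.**

1. *Let $L$ be a compact invariant subset of a metric space $Y$ with a free involution, and let $\gamma_j(L)\le k$. There is a continuous map $\Phi$ on $Y\times\mathbb R^j$ that satisfies (1), equals $(z,0)$ for $|z|\ge R$ with some $R$, and has no zero over a neighborhood of $L$.*
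2. *For $k\ge1$, we have $\gamma_j(L)\le k$ if and only if there is an equivariant map $L\to T_j^k$.*
3. *$\gamma_j(S^{a-1})\ge a$.*
4. *If $L$ is a finite free complex with $\dim L\le2k-3$ and $\gamma_j(L)\le k$, then $\gamma_0(L)\le k$.*

*Proof.* For part 1, take $\Phi$ from Definition 3.1. Extend $\Phi-(z,0)$ boundedly by Tietze's theorem and take its odd part. Choose $R$ so that its norm is below $R/2$. Multiply it by a radial cutoff equal to $1$ for $|z|\le R/2$ and to $0$ for $|z|\ge R$. This creates no zero over $L$. All zeros lie in $|z|\le R$, so there are none over a neighborhood of $L$.

Part 2 follows by rescaling and normalizing. For its converse, extend by $(z,0)$ outside $\mathbb B^j$.

For $L=S^{a-1}$, the rescaled map descends to an odd map $S^{a-1}*S^{j-1}\to\mathbb R^{j+k}\setminus\{0\}$. The Borsuk–Ulam theorem gives part 3.

Finally, $T^k_0\to T^k_j$ is $(2k-3)$-connected by Freudenthal's theorem. Lifting up to homotopy, one orbit of cells at a time, gives part 4. □

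## C Proof of Theorem 4.5

### C.1 Main Proof

Fix $X$, and let $P^+=P(X)\cap\{t\ge0\}$. Any continuous odd map on $P^+$ extends evenly in $t$. It can then be approximated uniformly on $P(X)$ by polynomial maps with the same symmetries and the same zero components. It therefore suffices to construct a continuous $E$ on $P^+$ for Lemma 4.3. We take $F=(f,0)$ and $l=m+k\ge l_0$.

If $\gamma_0(f)\le k$, apply Lemma B.1(1) to $Z_f(X)\subset P^+$ with $j=0$, and put $E=(0,\Phi)$. Lemma 4.3 gives $\Omega_\infty(f)\le l$.

If $\gamma_m(f)\le k$, apply Lemma B.1(1) with $j=m$, and put
$$E(\omega)=\eta\,\Phi\bigl(\omega,\delta f(\omega)/\eta\bigr)-(\delta f(\omega),0).$$
Then $|E|=O(\eta)$, and $\delta F+E$ has no zero on a fixed open neighborhood of $Z_f(X)$. Outside that neighborhood, $|\delta f|>R\eta$ for small $\eta$, so $\delta F+E=(\delta f,0)\ne0$. Lemma 4.3 gives $\Omega_0(f)\le l$.

Now let $f$ be regular. An invariant collar of the boundary pushes $Z_f(X)$ equivariantly onto a compact subset of $Z_f(U)\cap\{t>0\}$. Under $(c,v,t)\mapsto(c+tv,c-tv)$, this subset consists of transversal pairs. Lemma 4.4, applied on a larger box, gives both lower bounds. □

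### C.2 Proof of Lemma 4.3

We remove the nonzero components of $E$ one at a time, keeping $\delta F+E$ nowhere zero on $P(X)$. Fix $i$, and let a prime denote omission of the $i$-th component. For a polynomial map $Q:\mathbb R^n\to\mathbb R^{l-1}$ of degree at most two, put
$$\Psi=\delta(F'+Q)+E',\qquad\Sigma=\Psi^{-1}(0)\big/\bigl((c,v,t)\sim(c,-v,-t)\bigr).$$
We claim that, for almost every $Q$, the set $\Sigma$ is a manifold and $x=c+tv$ is an injective immersion $\Sigma\to U$.

In the coordinates $(x,v,t)$,
$$\delta Q=DQ(x)v-t\,D^2Q(v,v).$$
For fixed $x$, this is an arbitrary linear function of $\nu(v,t):=(v,\,t\,v\otimes v)$. We apply Sard's theorem three times.

- Since $\nu\ne0$, zero is a regular value of $\Psi$ for almost every $Q$.
- If $(v',t')\ne\pm(v,t)$, then $\nu(v,t)$ and $\nu(v',t')$ are linearly independent. Hence $\Psi(x,v,t)=\Psi(x,v',t')=0$ imposes $2(l-1)$ independent conditions on $Q$. There are only $3n<2(l-1)$ other variables, so for almost every $Q$ there is no solution. This gives injectivity.
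- For a unit tangent vector $\xi=(\dot v,\dot t)$, the vectors $\nu$ and $\partial_\xi\nu$ are linearly independent. Indeed, $\partial_\xi\nu=a\nu$ forces $a=0$ and $\dot v=0$ because $\dot v\perp v$, and then $\dot t=0$. Thus $\Psi=\partial_\xi\Psi=0$ imposes $2(l-1)$ independent conditions, with $3n-1$ other variables. Again there is no solution for almost every $Q$. This gives the immersion property.

Choose such a $Q$, small enough that replacing $F'$ by $F'+Q$ keeps $\delta F+E$ nowhere zero on $P(X)$. Let $\Sigma_X$ be the compact part of $\Sigma$ coming from $P(X)$. The map $x$ embeds a neighborhood of $\Sigma_X$, and the function $tE_i$ is well defined on $\Sigma$. Using a tubular neighborhood and a cutoff, choose a smooth $u:U\to\mathbb R$ with
$$u(c+tv)=tE_i(c,v,t)\quad\text{on }\Sigma\text{ near }\Sigma_X,$$
and with $|u|\le\operatorname{diam}(X)\sup_{P(X)}|E_i|+\epsilon/2$.

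Return to the coordinates $(c,v,t)$. The symmetry $t\mapsto-t$ gives $u(c-tv)=-tE_i$. Thus $\delta u=E_i$ at the points of $\Sigma$ near $\Sigma_X$ where $t\ne0$. These points are dense there, because evenness makes $\partial_t$ tangent to $\Psi^{-1}(0)$ along $t=0$. Hence $\delta u=E_i$ on $\Sigma_X$.

Replace $(F_i,E_i)$ by $(F_i+u,0)$. On $P(X)$, the $i$-th component of $\delta F+E$ is unchanged wherever the others vanish, so no zero appears. After at most $l$ steps, $E=0$ and $F|_X$ is an embedding. Taking each $Q$ sufficiently small gives the estimates. □

### C.3 Proof of Lemma 4.4

Write $\tilde f(x,y)=f(x)-f(y)$, and similarly for $g$, $h$ and $G=(g,h)$. Let $\tau$ exchange $x$ and $y$. For $\omega\in C$, let $R_\omega$ be the Moore–Penrose right inverse of $D\tilde f(\omega)$, and put $\theta(\omega,z)=\omega+R_\omega z$. Since $R_{\tau\omega}=-\tau R_\omega$, we have $\theta(\tau\omega,-z)=\tau\theta(\omega,z)$.

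Choose $\rho>0$ such that, for all $\omega\in C$ and $|z|\le\rho$, the point $\theta(\omega,z)$ is a pair of distinct points of $X$. We also require $z\mapsto\tilde f(\theta(\omega,z))-z$ to be $\frac14$-Lipschitz on this ball. That map vanishes at $z=0$.

If $g$ is uniformly close to $f$, then $|\tilde g(\theta(\omega,z))-z|\le\rho/2$ on the ball. Let $\bar z$ be the point of the ball nearest to $z\in\mathbb R^m$, and put
$$\Phi(\omega,z)=\tilde G(\theta(\omega,\bar z))+(z-\bar z,0).$$
This satisfies (1). It is nonzero for $|z|\le\rho$ because $G$ is injective. It is nonzero for $|z|\ge\rho$ because its first component is within $\rho/2$ of $z$. Thus $\gamma_m(C)\le k$.

If $g$ is $C^1$-close to $f$, then $z\mapsto z-\tilde g(\theta(\omega,z))$ is a $\frac12$-contraction of the ball. Its unique fixed point $z(\omega)$ is continuous and odd in $\omega$. Since $\tilde g$ vanishes at $\theta(\omega,z(\omega))$, the odd map $\omega\mapsto\tilde h(\theta(\omega,z(\omega)))$ has no zero. Thus $\gamma_0(C)\le k$. □

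## D Proofs of Approximation Results

### D.1 Proof of Theorem 5.2

For $m>2n$, regular maps are embeddings on every $X$, so all three numbers equal $m$. Assume $n\le m\le2n$. Put $e=2n-m$ and $a=\lfloor e/2\rfloor+1$. Then $a\le n$ and $m+a=n+\lfloor m/2\rfloor+1$.

We first show that $\Omega_0(n,m)\ge m+a$, using antipodal pairs as in Hwang (2025) and Chu & Weinkove (2026). Write points of $S^n$ as $x=(x',x'')\in\mathbb R^a\times\mathbb R^{n+1-a}$, and let $S^{a-1}=\{x''=0\}$. Put $b=m-(n+1-a)\ge0$ and
$$f(x)=(x'',Q(x)),$$
where $Q:\mathbb R^{n+1}\to\mathbb R^b$ is homogeneous quadratic.

Nonsurjective $b\times n$ matrices have codimension at least $n-b+1=e+2-a>a-1$. For generic $Q$, therefore, $DQ(x)|_{x^\perp}$ is onto at every $x\in S^{a-1}$. At the pair $(x,-x)$, the map $\tilde f$ vanishes and has derivative
$$(\xi,\eta)\mapsto\bigl(\xi''-\eta'',\ DQ(x)(\xi+\eta)\bigr),\qquad\xi,\eta\in x^\perp.$$
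This derivative is onto. Remove a point of $S^n\setminus S^{a-1}$ to regard $f$ as a map on $\mathbb R^n$. Lemmas 4.4 and B.1(3) give $\Omega_0(f)\ge m+a$.

Now put $l=\max(\Omega_0(n,m),m+a+1)$ and $k=l-m$. Then $e\le2k-3$ and $2l\ge2n+m+3\ge3n+3$. For a regular $f$, Theorem 4.5 gives $\gamma_m(f)\le k$. Each $Z_f(X)$ lies in a finite invariant subcomplex of the $e$-manifold $Z_f(U)$, which in turn lies in some $Z_f(X')$. Lemma B.1(4) gives $\gamma_0(f)\le k$, so $\Omega_\infty(f)\le l$ by Theorem 4.5.

Regular maps are dense, and the condition $\Omega_\infty(f)\le l$ is closed under local $C^\infty$ limits. Hence $\Omega_\infty(n,m)\le l$. Together with $\Omega_0(n,m)\ge m+a$, this proves both assertions. □

### D.2 Proof of Lemma 5.3

The hypotheses imply $n\ge4d$ and $m\ge5d$. Choose a smooth even $\psi:\mathbb R^d\to[0,\infty)$ with zero set $L$. Let $x*x\in\mathbb R^{2d-1}$ be the coefficient vector of the square of the polynomial with coefficient vector $x$. Put
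$$\phi(x)=(x*x,\ \psi(x)x,\ 0)\in\mathbb R^m .$$
Squaring is an immersion away from $0$ and identifies only $x$ with $-x$. Since $\psi(0)>0$, the map $\phi$ is an immersion. Its double pairs are exactly $(x,-x)$ with $x\in L$.

A generic affine map $B:\mathbb R^d\to\mathrm{Hom}(\mathbb R^{n-d},\mathbb R^m)$ has two properties.

- The matrix $[D\phi(x),B(x)]$ is injective for all $x$, because failure at a given $x$ has codimension $m-n+1>d$.
- The matrix $[B(x),B(-x)]$ is surjective for all $x\ne0$, because failure at a given $x$ has codimension $2(n-d)-m+1>d$.

Define $f_0(x,u)=\phi(x)+B(x)u$. The pairs $((x,0),(-x,0))$ with $x\in L$ are transversal and form a copy of $L$.

Let $U=(-R,R)^d\times(-\eta,\eta)^{n-d}$, with $L\subset(-R,R)^d$. By Lemma B.1(1), $L$ has a compact symmetric neighborhood $O\subset\mathbb R^d\setminus\{0\}$ with $\gamma_m(O)=\gamma_m(L)$. As $\eta\to0$, the compact sets $P(\overline U)$ decrease to $P([-R,R]^d\times\{0\})$. On the latter set, every zero of $\delta f_0$ satisfies $p_{n,d}(tv)\in L$. We can therefore fix $\eta$ such that every zero on $P(\overline U)$ satisfies $p_{n,d}(tv)\in\operatorname{int}O$.

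This remains true for every $f$ sufficiently $C^1$-close to $f_0$ on $\overline U$. Such an $f$ is an immersion, since $t\ne0$ at all zeros of $\delta f$. The odd map $p_{n,d}(tv)$ gives $\gamma_m(f)\le\gamma_m(L)$, so Theorem 4.5 gives the upper bound. Every sufficiently good $C^1$ approximation of $f$ is also $C^1$-close to $f_0$. Lemma 4.4, applied to $f_0$, gives the lower bound. □

## E Proofs of Topological Lemmas

### E.1 Proof of Lemma 5.4

Put $k=7N$, $M=N-1$ and $k'=k+M=8N-1$. We use the standard inclusions $S^{2M}\subset S^{k-1}\subset S^{k'-1}$. Let
$$Y=S^{2M}\times S^{k-1}\times S^{k-1},\qquad A=\{(b,y_1,y_2)\in Y\mid y_1=b\text{ or }y_2=b\},$$
with the diagonal antipodal involution. The pair $(Y,A)$ is compact and semialgebraic, so it has the equivariant homotopy extension property. Define
$$\mu_0:A\to S^{k-1},\quad\mu_0=y_1-b+y_2,\qquad L=Y\cup_{\mu_0}S^{k-1}.$$
With $d_i=|y_i-b|$, the map
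$$(b,y_1,y_2)\mapsto(y_1-b+y_2,\ d_1d_2\,b,\ d_1d_2\,y_1)$$
induces an odd embedding of $L$ in $\mathbb R^{16N-1}\setminus\{0\}$.

**Step 1: $\gamma_{2M+1}(L)\le k$.** Define
$$\zeta(s)=\begin{cases}s+2,&s\le-1,\\-s,&|s|\le1,\\s-2,&s\ge1.\end{cases}$$
Let $\eta:\mathbb R\to\mathbb R^k$ interpolate linearly between the values $y_1,b,y_2$ at $s=-2,0,2$, and be constant on each side of $[-2,2]$. For $z\in\mathbb R^{2M+1}$ and $s=z\cdot b$, put
$$\Phi\bigl((b,y_1,y_2),z\bigr)=\Bigl(z+\bigl(\zeta(s)-s+2(d_1-d_2)\bigr)b,\ \eta(s)\Bigr).$$
This satisfies (1). Its first component can vanish only when
$$\zeta(s)=2(d_2-d_1). \tag{3}$$

The second component vanishes in only two cases. If $y_1=-b$ and $s=-1$, the left side of (3) is $1$ and the right side is at most $0$. If $y_2=-b$ and $s=1$, the left side is $-1$ and the right side is at least $0$. So $\Phi$ has no zero.

Over $A$, equation (3) implies $\eta(s)\cdot\mu_0>0$. To see this, suppose $y_1=b$, so that $\mu_0=y_2$. If $d_2\le1$, then $b\cdot y_2>0$, and $\eta(s)$ is a convex combination of $b$ and $y_2$. If $d_2>1$, then (3) forces $s>4$, so $\eta(s)=y_2$. The case $y_2=b$ is symmetric.

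Over $A$, we may therefore deform the second component linearly to $\mu_0$, and then the first component linearly to $z$, without creating a zero. Extend this homotopy by means of an equivariant retraction $Y\times[0,1]\to Y\times\{0\}\cup A\times[0,1]$. The resulting map equals $(z,\mu_0)$ over $A$, so it descends to $L\times\mathbb R^{2M+1}$.

**Step 2: a fiberwise Hopf construction.** Suppose, for a contradiction, that there is an odd map $L\to S^{k'-1}$. The sphere $S^{k'-1}$ is $(k-1)$-connected, so the restriction to $S^{k-1}$ is equivariantly homotopic to the inclusion. We obtain an odd map $\mu:Y\to S^{k'-1}$ with
$$\mu(b,b,y)=\mu(b,y,b)=y. \tag{4}$$
We exclude it by adapting Adem's argument on the Hopf invariant to families over $\mathbb{RP}^{2M}$.

For a space $F$ with an involution, write $[F]=(S^{2M}\times F)/\mathbb Z_2$ for the associated bundle over $\mathbb{RP}^{2M}$. Let $\mathbb B=\mathbb B^k$. Let $V=V_+\cup V_-$ consist of two copies of $[\mathbb B^{k'}]$ glued along their boundaries. Attach $[\mathbb B\times\mathbb B]$ to $V$ by
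$$(b,y_1,ry_2)\mapsto(b,r\mu(b,y_1,y_2))\in V_+,$$
$$(b,ry_1,y_2)\mapsto(b,r\mu(b,y_1,y_2))\in V_-,$$
where $|y_1|=|y_2|=1$ and $0\le r\le1$. Call the resulting space $C$, and let $\chi:[\mathbb B\times\mathbb B]\to C$ be the characteristic map.

All cohomology is taken mod 2. Let $\alpha$ generate $H^1(\mathbb{RP}^{2M})$, and let $\theta_1,\theta_2$ be the Thom classes of the two factors of $[\mathbb B\times\mathbb B]$. By the Thom isomorphism, $H^*(C,V)$ is free over $H^*(\mathbb{RP}^{2M})$ on $\theta_1\theta_2$, and so lies in degrees $[14N,16N-2]$.

The sphere bundle $V$ has a section, and its cohomology lies in degrees $[0,2N-2]\cup[8N-1,10N-3]$. It follows that

- $H^{k'}(C)\cong H^{k'}(V)\cong\mathbb Z/2$, with generator $u$;
- $H^{2k'}(C,V)\to H^{2k'}(C)$ is an isomorphism;
- $H^i(C)=0$ for $10N-2\le i\le14N-1$.

**Step 3: $u^2\ne0$.** Since $V_\pm\simeq\mathbb{RP}^{2M}$, the class $u$ lifts uniquely to classes $u_\pm\in H^{k'}(C,V_\mp)$. By excision, $u_\pm$ restricts to the Thom class of $(V_\pm,\partial V_\pm)$.

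The map $(b,y)\mapsto(b,b,y)$ is a homotopy equivalence of pairs
$$([\mathbb B],[\partial\mathbb B])\to([\mathbb B\times\mathbb B],[\mathbb B\times\partial\mathbb B]).$$
By (4), its composite with $\chi$ is the standard inclusion $[\mathbb B^k]\subset[\mathbb B^{k'}]=V_+$. The complementary bundle is the sum of $M$ tautological line bundles, whose mod 2 Euler class is $\alpha^M$. Hence $\chi^*u_+=\alpha^M\theta_2$. In the same way, $\chi^*u_-=\alpha^M\theta_1$. Therefore
$$\chi^*(u_+u_-)=\alpha^{2M}\theta_1\theta_2\ne0 .$$
Thus $u_+u_-\ne0$ in $H^{2k'}(C,V)$, and its image $u^2$ is nonzero.

**Step 4: $u^2=0$.** We have $u^2=Sq^{8N-1}u$. Since $N$ is a power of two, (A1) expresses $Sq^{8N-1}$ as a sum of products of operations of degree at most $4N$. To pass from degree $8N-1$ to degree $16N-2$, each product must visit one of the $4N+2$ consecutive degrees in which $H^*(C)$ vanishes. Hence $u^2=0$.

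Steps 3 and 4 contradict each other, so $\gamma_0(L)\ge k'+1=8N$. □

### E.2 Proof of Lemma 5.5

Assume $N\ge2$, and let $K=\mathbb{RP}^N$. Call a connected space $A$ *negligible* if $\mathrm{Map}_*(A,K)$ is weakly contractible.

**Step 1: the $2$-connected cover $F$ of $QS^2$ is negligible.** Consequences of Miller's theorem of this kind are known (compare McGibbon, 1997), and we include the short argument.

An acyclic space $A$ is negligible. Indeed, its suspensions are contractible, and every map $A\to K$ kills the perfect group $\pi_1A$, so it factors through the contractible plus construction. By (A2), (A3) and (A4), $Q_0S^0$ is therefore negligible. Since $\Omega^2F\simeq Q_0S^0$, two applications of (A3) to path fibrations show that $\Omega F$ and $F$ are negligible.

**Step 2: a negligible space with a double cover.** Let $T\simeq QS^2$ be the mapping telescope of $T_0^3\to T_1^3\to\cdots$. Let $\Pi=\mathbb Z/4$ act on $T$ through the surjection $\kappa:\Pi\to\mathbb Z/2$, and consider
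$$Y=E\Pi\times_\Pi T\to B\Pi .$$

The quaternionic Hopf map $S^3\to S^2=T_0^3$, $q\mapsto q^{-1}\mathbf iq$, intertwines left multiplication by $\mathbf j$ with $-1$. Since $S^3/\Pi$ is a $3$-skeleton of $B\Pi$, the bundle $Y$ has a section over that skeleton.

Let $Y\to Y_2\to B\Pi$ be the Moore–Postnikov factorization in which $Y_2$ has fiber $K(\mathbb Z,2)$. The partial section of $Y_2$ extends over all of $B\Pi$, since the higher homotopy groups of the fiber vanish. Pulling back $Y\to Y_2$ along this section gives a fibration
$$F\to Y'\to B\Pi$$
and a map $Y'\to Y$ over $B\Pi$. By Step 1, (A2) and (A3), the space $Y'$ is negligible. In particular, no map $Y'\to K$ induces $\kappa$ on fundamental groups.

**Step 3: passing to a finite skeleton.** All homotopy groups of $Y'$ are finite, by Serre's finiteness theorem. We may thus take a CW model with finite skeleta. Its cohomology is finite in each positive degree, for every finitely generated local coefficient system.

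Let $\mathcal S_q$ be the set of based homotopy classes of maps from $Y'$ to the $q$-th Postnikov stage of $K$ that induce $\kappa$. By obstruction theory, $\mathcal S_q$ is finite. It is nonempty if the $(q+1)$-skeleton of $Y'$ has a map to $K$ inducing $\kappa$.

If all the sets $\mathcal S_q$ were nonempty, their inverse limit would be nonempty. This would give a map $Y'\to K$ inducing $\kappa$, contrary to Step 2. Hence some finite skeleton of dimension at least two has no such map. Let $L$ be its double cover associated with $\kappa$. There is no odd map $L\to S^N$, so $\gamma_0(L)\ge N$.

The corresponding double cover of $Y$ is $(E\Pi/\ker\kappa)\times T$. Thus $L$ maps equivariantly to $T$, and by compactness to some $T_j^3$. Lemma B.1(2) gives $\gamma_j(L)\le3$.

Finally, choose an odd map $s$ from $L$ to a sphere and an embedding $\iota$ of the finite complex $L/\tau$ in a Euclidean space. Then $w\mapsto s(w)\otimes(1,\iota([w]))$ is an odd embedding of $L$ in some $\mathbb R^d\setminus\{0\}$. □
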